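\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\cbi}{c_{\mathrm{bi}}}
\newcommand{\ccum}{c_{\mathrm{cum}}}
\newcommand{\Oh}{\mathcal{O}}

\begin{document}
\title{Tight Bounds for Bidirectional BFS under Deterministic Expansion Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Bounds for Bidirectional BFS}
\institute{}
\maketitle

\begin{abstract}
Bl\"asius and Wilhelm gave a deterministic criterion for the balanced
bidirectional breadth-first search to be sublinear in the number $m$ of
edges. It depends on a budget $m^\alpha$ for the first steps and on a
lower and an upper expansion rate, and it asks that a certain ratio of
lengths stay below a threshold.

We determine the worst-case cost on both sides of this threshold up to a
constant factor. For fixed $0<\alpha<1$, fixed rates $1<b<B$, and every
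bound $\rho\ge0$ on the ratio, it is $\Theta(m^{1-\eps(\rho)})$ with an
explicit $\eps(\rho)$. No randomized query algorithm finds a path
asymptotically faster, even on trees of bounded degree that are promised
to have these parameters. The upper bound extends to a larger class of
instances: it needs only one half of the criterion, it needs the upper
rate at only one endpoint, and it tolerates irregular growth. This
extension assumes that the distance is at most $m^{(1-\alpha)/2}$ or that
the search balances its total work. We also treat arbitrary
non-decreasing bounds (of at least $4$) on the layer costs. Under any
such bounds, the search decides whether the distance is at most a given
value with an asymptotically optimal worst-case number of degree and
neighbor queries.

\keywords{bidirectional BFS \and expansion \and query complexity \and
distribution-free analysis.}
\end{abstract}

\section{Introduction}

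A bidirectional breadth-first search (BFS) grows one ball around a start
vertex $s$ and another around a destination $t$ until the two touch. Its
balanced version always extends the ball whose next layer is cheaper to
explore. On a graph with $m$ edges this can take $\Theta(m)$ time, yet on
many real-world networks only a small part of the input is
inspected~\cite{BN}. Most explanations of this behavior concern random
graphs~\cite{BFF,BN,Cerf}.

Bl\"asius and Wilhelm~\cite{BW} found an explanation that can be checked
on a single instance. It involves constants $0<\alpha<1$ and $1<b\le B$.
The steps from an endpoint are \emph{cheap} as long as their total cost
is at most $m^\alpha$, and the first step is assumed to be cheap. They
are \emph{expanding} as long as each costs at least $b$ times as much as
the previous one. No step may cost more than $B$ times as much as its
predecessor. Let $S_1$ be the number of expanding steps from $s$, let
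$S_2$ be the number of steps that then remain before the cheap steps of
$t$, and define $T_1$ and $T_2$ symmetrically. With $\beta=\log_bB$,
their main theorem~\cite[Theorem~3]{BW} compares
\[
  \rho_{s,t}=\frac{\max\{S_2,T_2\}}{\min\{S_1,T_1\}}
  \qquad\text{with}\qquad
  \rho^*=\frac{1-\alpha}{1-\alpha+\alpha\beta}.
\]
If $\rho_{s,t}$ is at most a constant smaller than $\rho^*$, then the
search costs $\Oh(m^{1-\eps})$ for some $\eps>0$. From $\rho^*$ on, there
are instances on which its cost is linear.

This leaves three questions. What is the actual worst-case cost below the
threshold? Is the threshold a limit of this one algorithm, or of the
problem? And how much of the hypothesis is needed? We address all three.

\paragraph{Intuition.}
Suppose that each direction may spend $m^x$. There are two reasons why it
must get far. First, costs are at most $m^\alpha$ at the end of the cheap
steps, and they need $\log_Bm^{x-\alpha}$ further steps to climb to
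$m^x$. Second, costs are at most $2m$ at the end of the expanding steps,
so they were $\Oh(m^x)$ only $\log_bm^{1-x}$ steps earlier. We call the
better of these two estimates the \emph{reach} of an endpoint. The budget
suffices once the two reaches add up to the distance. Conversely, one can
build trees around $s$ and $t$ for which the estimates are exact, and
hide a single connecting edge among $\Theta(m^x)$ candidates at the place
where the reaches meet. Every algorithm has to search for that edge.

\paragraph{Contribution.}
Define
\begin{equation}\label{eq:eps}
  \eps(\rho)=\frac{(1-\alpha)(1-\rho/\rho^*)}{1+\beta+(\beta-1)\rho}
  \quad\text{for }0\le\rho\le\rho^*,
\end{equation}
and $\eps(\rho)=0$ for $\rho>\rho^*$. Our main result
(Theorem~\ref{thm:main}) is that, for $B>b$ and $\rho\ge0$, the
worst-case cost over the instances with $\rho_{s,t}\le\rho$ is
$\Theta(m^{1-\eps(\rho)})$. There are no logarithmic factors, and the
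constants do not depend on $\rho$. The lower bound holds for every
randomized algorithm with degree, neighbor, and adjacency queries. It
holds on trees of bounded degree, and the algorithm may rely on the
promised parameters. In particular, no such algorithm has a better
threshold.

We prove the upper bound under a weaker hypothesis than that
of~\cite{BW} (Theorem~\ref{thm:onesided}). The single inequality
$T_2\le\rho S_1$ replaces $\rho_{s,t}\le\rho$. The upper rate $B$ and the
cheap first step are needed only at $s$. Moreover, the rates have to hold
only up to a factor $K$ over each range of steps, which multiplies the
bound by $K^2$. Under this weaker hypothesis the balanced search incurs
an additive term, which can be dropped if $d(s,t)\le m^{(1-\alpha)/2}$. A
variant that balances the total work never incurs it.

These results rest on upper and lower bounds in terms of the individual
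lengths (Theorems~\ref{thm:upper} and~\ref{thm:lower}). We also give a
result that needs no constant expansion rates. For arbitrary
non-decreasing bounds (of at least $4$) on the step costs, we determine
up to an absolute constant how many degree and neighbor queries are
needed to decide whether $d(s,t)\le D$. The balanced search attains this
number (Theorem~\ref{thm:envelope}).

\paragraph{Related work.}
The closest work is~\cite{BW}; our references are to its arXiv version.
The parameters, the threshold, and the two estimates behind the reach
come from there. So does the idea of hard trees that expand first slowly
and then quickly. The exponent~\eqref{eq:eps} is not stated in~\cite{BW},
although optimizing the constants in that proof leads to it under the
original hypothesis, with extra logarithmic factors. The lower bound
in~\cite{BW} concerns BFS and ratios of at least $\rho^*$.

Bl\"asius et al.~\cite[Theorem~3.2]{BFF} show that the balanced strategy
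loses at most a factor of the diameter against any other order of
exploring layers. Our Lemma~\ref{lem:step} is a step-by-step version of
this comparison. Cerf et al.~\cite{Cerf} balance the search by vertices
or edges and analyze it on scale-free random graphs. Alon et
al.~\cite{Alon} study path finding in spectral expanders and prove query
lower bounds for random graphs.

Haeupler et al.~\cite{HHRTT} show that bidirectional search with equal
work on both sides is instance-optimal on positively weighted
multigraphs. In the unweighted case it is so up to a factor of the
maximum degree. Bertram et al.~\cite{Bertram} and Po\v{z}ar~\cite{Pozar}
investigate simple graphs. In these works the competing algorithm has to
be correct on all graphs, whereas in our lower bounds it only has to be
correct on graphs with the promised growth. We use the standard devices
of hiding an edge and of swapping two edges without changing degrees,
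both of which appear in~\cite{HHRTT}.

\section{Preliminaries}

Graphs are simple and undirected, and they are connected except in
Lemma~\ref{lem:step} and Theorem~\ref{thm:envelope}. An \emph{instance}
is a graph with $m\ge2$ edges and two vertices $s\ne t$ at distance
$d=d(s,t)$. Let $[k]=\{1,\dots,k\}$, and let $\ell(v,i)$ be the set of
vertices at distance $i$ from $v$. The $i$-th step of a BFS from $v$ has
\emph{cost}
\[
  f_v(i)=\sum_{u\in\ell(v,i-1)}\deg(u).
\]
Thus $1\le f_v(i)\le2m$ for $v\in\{s,t\}$ and $i\in[d]$. We count the
steps of each direction from its own endpoint. In the notation
of~\cite{BW}, $f_s(i)=c_s(i)$ and $f_t(i)=c_t(d+1-i)$.

A bidirectional BFS performs the first $k$ steps from $s$ and the first
$d-k$ steps from $t$, where $k$ depends on its alternation strategy. The
\emph{balanced} strategy picks the direction with the cheaper next step.
The \emph{cumulative} strategy picks the direction whose total cost,
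including its next step, is smaller. The latter is a layer-wise form of
the equal-work rule in~\cite{Cerf,HHRTT}. Ties are broken arbitrarily. We
denote the total costs of the two strategies by $\cbi(s,t)$ and
$\ccum(s,t)$. Both are in $\Oh(m)$.

A \emph{query algorithm} knows the vertex set, $s$, and $t$. It may ask
for the degree of a vertex, for the $j$-th entry of an adjacency list (a
neighbor query), or whether two vertices are adjacent. It may be
randomized and has to succeed with probability at least $2/3$ on each
input of the class under consideration. We count its queries in the worst
case. For both strategies above, the number of degree and neighbor
queries is linear in the cost.

\begin{lemma}\label{lem:step}
Let $U_s,U_t\colon[D]\to\mathbb R$ be non-decreasing with
$f_v(i)\le U_v(i)$ for $v\in\{s,t\}$ and $i\in[D]$. Give the $i$-th
forward step the label $i$ and the $j$-th backward step the label
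$D+1-j$. Among the first $D$ steps of the balanced search, all labels are
distinct, and a step with label $i$ costs at most
$\min\{U_s(i),U_t(D+1-i)\}$.
\end{lemma}
\begin{proof}
If the $i$-th forward step and the $j$-th backward step both occur among
the first $D$ steps, then $i+j\le D$, so their labels differ. When the
$i$-th forward step is chosen, the pending backward step has some index
$j\le D+1-i$. Hence $f_s(i)\le f_t(j)\le U_t(D+1-i)$, and also
$f_s(i)\le U_s(i)$. Backward steps are symmetric. \qed
\end{proof}

\section{Tight Guarantees for Expanding Search Spaces}

Section~\ref{sec:basic} introduces the parameters. We then move from
general to specific information about an instance: arbitrary bounds on
the step costs, the lengths of the cheap and expanding parts, and finally
only a ratio of these lengths. The construction of the hard trees is in
the appendix.

\subsection{Expansion, Reach, and Basic Properties}\label{sec:basic}

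Fix constants $0<\alpha<1$ and $1<b\le B$. Constants hidden in asymptotic
notation depend on these three numbers only. We write
\[
  L=\log_bm,\qquad \beta=\log_bB\ge1,\qquad \theta=1-1/b.
\]
We often use that positive numbers that grow by a factor of at least $b$
sum to at most $1/\theta$ times the last one.

Let $K\ge1$ be a \emph{tolerance}, which may depend on the instance. For
$v\in\{s,t\}$, the \emph{cheap length} $p_v$ is the largest
$p\in\{0,\dots,d\}$ with $\sum_{i=1}^pf_v(i)\le m^\alpha$. The
\emph{expanding length} $e_v$ is the largest $e\in[d]$ such that
\[
  f_v(j)\ge b^{j-i}f_v(i)/K\qquad\text{for all }1\le i\le j\le e.
\]
We call $v$ \emph{tame} if $p_v\ge1$ and
\[
  f_v(j)\le KB^{j-i}f_v(i)\qquad\text{for all }1\le i\le j\le d.
\]
The lengths from the introduction are
\[
  S_1=e_s,\qquad T_1=e_t,\qquad S_2=d-e_s-p_t,\qquad T_2=d-e_t-p_s,
\]
where the last two may be negative. The \emph{expansion overlap} has size
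$\omega=e_s+e_t-d$, and the \emph{relevant distance} is
$d_\alpha=d-p_s-p_t$. For $K=1$ these are exactly the quantities
of~\cite{BW}. In that case both endpoints are tame if and only if their
degrees are at most $m^\alpha$ and the highest expansion $b^+$
of~\cite{BW} is at most $B$. For larger $K$, the cost may stagnate or
drop in single steps without ending the expansion.

\begin{lemma}\label{lem:lengths}
Let $\lambda=1+\log_bK$. Then $e_v\le\log_b(2m)+\lambda$ and
$\min\{p_v,e_v\}\le\alpha L+\lambda$ for $v\in\{s,t\}$.
\end{lemma}
\begin{proof}
For $j\in[e_v]$ we have $f_v(j)\ge b^{j-1}/K$, that is,
$j\le\log_bf_v(j)+\lambda$. Apply this to $j=e_v$ and, unless $p_v=0$, to
$j=\min\{p_v,e_v\}$. \qed
\end{proof}

For real $x$, let
\[
  R(p,e;x)=\max\bigl\{p+(x-\alpha)L/\beta,\;e-(1-x)L\bigr\}.
\]
The \emph{reach} of $v$ is $R_v(x)=R(p_v,e_v;x)$ if $v$ is tame, and
$R_v(x)=e_v-(1-x)L$ otherwise. All these functions are continuous and
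increase in $x$ with slope at least $L/\beta$.

\paragraph{Overview of the Results.}
Theorem~\ref{thm:envelope} shows that Lemma~\ref{lem:step} makes the best
possible use of non-decreasing bounds on the step costs.
Theorem~\ref{thm:upper} applies the lemma and bounds the cost in terms of
any $x$ with $R_s(x)+R_t(x)\ge d$. Theorem~\ref{thm:lower} supplies the
corresponding hard instances. It then remains to find the worst lengths
with a given ratio, which yields Theorems~\ref{thm:onesided}
and~\ref{thm:main}.

\subsection{Arbitrary Bounds on the Growth}

\begin{theorem}\label{thm:envelope}
Let $U_s,U_t\colon[D]\to[4,\infty)$ be non-decreasing and let
\[
  W=\sum_{i=1}^D\min\{U_s(i),U_t(D+1-i)\}.
\]
Consider the graphs, connected or not, with $f_v(i)\le U_v(i)$ for
$v\in\{s,t\}$ and $i\in[D]$. On these graphs the balanced search, stopped
after at most $D$ steps, decides whether $d(s,t)\le D$ at cost at most
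$W$. Every algorithm that decides this with degree and neighbor queries
needs at least $W/288$ queries.
\end{theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:step}. For the lower bound we
encode an AND of ORs and use the usual direct-sum argument for that
function.

Let $w_i=\lfloor\min\{U_s(i),U_t(D+1-i)\}/4\rfloor\ge1$ for $i\in[D]$,
and let $w_i=0$ for other $i$. Then $\sum_iw_i\ge W/8$. Take vertices
$v_0=s,v_1,\dots,v_D=t$. For each $i\in[D]$ we have a block of $w_i$
bits, at most one of which is set. Bit $j$ of block $i$ owns two extra
vertices $y_{ij},y'_{ij}$ and one fixed position in each of the adjacency
lists of $v_{i-1}$ and $v_i$. If the bit is not set, we insert the edges
$v_{i-1}y_{ij}$ and $v_iy'_{ij}$. If it is set, we insert $v_{i-1}v_i$
and $y_{ij}y'_{ij}$. Degrees do not depend on the bits, and a neighbor
query can be answered by reading one bit. We have $d(s,t)\le D$ if and
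only if every block contains a set bit.

The layer $\ell(s,i-1)$ can only contain $v_{i-1}$ and extra vertices
adjacent to $v_{i-2}$. Therefore
$f_s(i)\le w_i+2w_{i-1}+w_{i-2}\le U_s(i)$, and symmetrically for $t$. So
all these graphs belong to the class.

Set one bit $J_i$ in each block, uniformly and independently. Fix $i$,
and compare the run on this input with the run, using the same coins, in
which bit $J_i$ of block $i$ is cleared. The runs agree until that bit is
read, and their correct answers differ. So the bit is read with
probability at least $1/3$. The second run is independent of $J_i$. Hence
the bit is among the first $\lfloor w_i/6\rfloor$ bits read in block $i$
with probability at most $1/6$. It follows that, with probability at
least $1/6$, the first run reads at least $w_i/6$ bits of block $i$.
Summing over $i$, it makes at least $\sum_iw_i/36\ge W/288$ queries in
expectation. \qed
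\end{proof}

The search does not need to know $U_s$ and $U_t$, and these bounds may
grow arbitrarily fast. For example, let $\gamma>1$ and suppose that
$p_v\ge1$ and $f_v(i+1)\le\max\{m^\alpha,f_v(i)\}^\gamma$ for both
endpoints and all $i<d$. This permits doubly exponential growth. Taking
$D=d$ and $\log_mU_v(i)=\alpha\gamma^{\max\{0,i-p_v\}}$ gives
$\cbi(s,t)\le d\cdot m^{\alpha\gamma^{\lceil d_\alpha/2\rceil}}$ whenever
$d_\alpha\ge0$.

\subsection{Given Cheap and Expanding Lengths}

\begin{theorem}\label{thm:upper}
Let $x$ be a real number with $R_s(x)+R_t(x)\ge d$, and let
$M=2K\sqrt B\,m^x$. Then
\begin{align*}
  \cbi(s,t)&\le2M/\theta+\bigl(2+d-\min\{p_s,p_t\}\bigr)\,m^\alpha,\\
  \ccum(s,t)&\le2M/\theta+2m^\alpha.
\end{align*}
\end{theorem}
\begin{proof}
Let $r_v=R_v(x)+1/2$. Since $r_s+r_t\ge d+1$,
\begin{equation}\label{eq:cover}
  i+j\le d+1\quad\text{implies}\quad i\le r_s\ \text{ or }\ j\le r_t.
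\end{equation}
We claim that for $v\in\{s,t\}$,
\begin{equation}\label{eq:decay}
  f_v(j)\le Mb^{j-r_v}\qquad\text{whenever }p_v<j\le\min\{d,r_v\}.
\end{equation}
First suppose that $R_v(x)=e_v-(1-x)L$. We have
$f_v(j)\le2Km\,b^{j-e_v}$, by the definition of $e_v$ if $j\le e_v$ and
trivially otherwise. The right-hand side equals
$2K\sqrt b\,m^xb^{j-r_v}$, which gives~\eqref{eq:decay}. In the remaining
case $v$ is tame and $R_v(x)=p_v+(x-\alpha)L/\beta$. Then
\[
  f_v(j)\le KB^{j-p_v}m^\alpha=K\sqrt B\,m^xB^{j-r_v},
\]
and~\eqref{eq:decay} follows from $j\le r_v$ and $B\ge b$.

For the balanced strategy, apply Lemma~\ref{lem:step} with $D=d$ and
$U_v(i)=\max_{j\le i}f_v(j)$. By~\eqref{eq:decay}, we have
$U_v(i)\le\max\{m^\alpha,Mb^{i-r_v}\}$ for $i\le\min\{d,r_v\}$. Consider
a performed step with label $i$ that costs more than $m^\alpha$, and let
$j=d+1-i$. By~\eqref{eq:cover}, either $i\le r_s$ and the step costs at
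most $Mb^{i-r_s}$, or $j\le r_t$ and it costs at most $Mb^{j-r_t}$. As
the labels are distinct, all such steps together cost at most
$2M/\theta$.

Every other step costs at most $m^\alpha$. Those among the first $p_s$
forward and the first $p_t$ backward steps cost at most $2m^\alpha$ in
total. If the search performs $k$ forward steps, the number of remaining
ones is at most
\[
  \max\{0,k-p_s\}+\max\{0,d-k-p_t\}\le d-\min\{p_s,p_t\}.
\]
This proves the first bound.

For the cumulative strategy, note that by~\eqref{eq:decay} the steps from
$v$ with index at most $\min\{d,r_v\}$ cost at most $m^\alpha+M/\theta$
in total. Until the search ends, the indices $i$ and $j$ of the two
pending steps satisfy $i+j\le d+1$. By~\eqref{eq:cover}, some direction
can advance and keep its total within $m^\alpha+M/\theta$. The direction
that is chosen therefore does so as well. \qed
\end{proof}

If both endpoints are tame, solving the four linear equations contained
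in $R_s(x)+R_t(x)=d$ shows that the smallest admissible $x$ satisfies
\begin{equation}\label{eq:closed}
  m^x=\min\Bigl\{m\,b^{-\omega/2},\;\;m^\alpha B^{d_\alpha/2},\;\;
  \bigl(m^{\alpha+\beta}B^{\min\{S_2,T_2\}}\bigr)^{1/(1+\beta)}\Bigr\}.
\end{equation}
The first two terms underlie Theorems~1 and~2 of~\cite{BW}. The third
combines the cheap steps of one endpoint with the expanding steps of the
other, and it involves the smaller of $S_2$ and $T_2$.

We turn to the converse. The upper bounds on the lengths in the next
theorem are natural: by Lemma~\ref{lem:lengths}, they hold up to an
additive constant in every instance whose expansion lasts through its
cheap steps.

\begin{theorem}\label{thm:lower}
Let $K=1$ and $B>b$. There is a constant $C>0$ such that the following
holds for all sufficiently large $m$. Let
$d,\hat p_s,\hat p_t,\hat e_s,\hat e_t$ be positive integers with
$\hat p_v\le\alpha L-C$ and $\hat e_v\le\min\{d,L-C\}$, and suppose that
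the solution $x$ of
\[
  R(\hat p_s,\hat e_s;x)+R(\hat p_t,\hat e_t;x)=d
\]
lies in $(\alpha,1]$. Then there is a non-empty family of trees with $m$
edges and $d(s,t)=d$ that has the following properties.
\begin{enumerate}
\item[(i)] In each tree, both endpoints $v$ are tame and satisfy
$p_v\ge\hat p_v$, $e_v\ge\hat e_v$, and
$\deg(v)\in\Oh(m^\alpha b^{-\hat p_v})$. All other degrees are in
$\Oh(1)$.
\item[(ii)] On each tree, every alternation strategy has cost
$\Omega(m^x)$.
\item[(iii)] Every query algorithm that outputs an $s$--$t$ path on this
family needs $\Omega(m^x)$ queries.
\end{enumerate}
\end{theorem}

The hypotheses imply $d\le2L$. Hence Theorem~\ref{thm:upper} matches this
bound up to a constant factor whenever $x-\alpha$ is at least a positive
constant and $m$ is large.

The proof is in Appendix~\ref{sec:omitted}. We join two symmetric trees
with $\Theta(m^x)$ leaves each by one hidden edge. The difficulty is to
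keep the promise in every single step. The rates $b$ and $B$ are
arbitrary reals, and beyond the hidden edge each search sees the other
tree from below. We show that this view is small enough to be absorbed by
a second tree at each endpoint, which fills all layers up to prescribed
sizes.

\subsection{A Given Ratio of Lengths}

Let $0\le\rho\le\rho^*$, and note that $\rho^*<1$. Write
$\eps=\eps(\rho)$ and $z=(1-\eps-\alpha)/\beta$. From~\eqref{eq:eps} we
get $\eps\le(1-\alpha)/2$, and thus
\begin{equation}\label{eq:gap}
  1-\eps\ge(1+\alpha)/2,\qquad z>0,\qquad z+\eps\le1-\alpha.
\end{equation}
Moreover, \eqref{eq:eps} can be rearranged to
\begin{equation}\label{eq:identity}
  z-\eps=\rho\,(\alpha+z+\eps).
\end{equation}
We begin with the upper bound, in which $s$ and $t$ may of course be
exchanged.

\begin{theorem}\label{thm:onesided}
Let $K\ge1$ and $0\le\rho\le\rho^*$. If $s$ is tame and $T_2\le\rho S_1$,
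then
\[
  \ccum(s,t)\in\Oh\bigl(K^2m^{1-\eps(\rho)}\bigr)
  \quad\text{and}\quad
  \cbi(s,t)\in\Oh\bigl(K^2m^{1-\eps(\rho)}+p_sm^\alpha\bigr).
\]
The term $p_sm^\alpha$ is at most $m^{2\alpha}$. It can be omitted if
$\alpha\le1/3$, or if $d\le m^{(1-\alpha)/2}$, or if $S_2\le T_1$.
\end{theorem}
\begin{proof}
With $\lambda$ as in Lemma~\ref{lem:lengths}, we first show that
\begin{equation}\label{eq:reach}
  R_s(1-\eps)\ge p_s+\rho e_s+\eps L-\lambda.
\end{equation}
The left-hand side is the maximum of $p_s+zL$ and $e_s-\eps L$. If
$p_s\le e_s$, then $p_s\le\alpha L+\lambda$. We bound the maximum by a
weighted average and use~\eqref{eq:identity} to get
\begin{align*}
  R_s(1-\eps)&\ge(1-\rho)(p_s+zL)+\rho(e_s-\eps L)\\
  &=p_s+\rho e_s+\eps L+\rho(\alpha L-p_s),
\end{align*}
which implies~\eqref{eq:reach}. If $p_s>e_s$, then
$e_s\le\alpha L+\lambda$. Now~\eqref{eq:identity} gives
$zL\ge\eps L+\rho\alpha L\ge\eps L+\rho e_s-\lambda$,
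and~\eqref{eq:reach} follows again.

Let $x=1-\eps+\lambda/L$, so that $m^x=bKm^{1-\eps}$. Whether or not $t$
is tame, we have $R_t(x)\ge e_t-\eps L+\lambda$. Together
with~\eqref{eq:reach}, this yields
\[
  R_s(x)+R_t(x)\ge p_s+e_t+\rho e_s\ge p_s+e_t+T_2=d.
\]
Thus Theorem~\ref{thm:upper} applies with $M\in\Oh(K^2m^{1-\eps})$, which
settles $\ccum$.

It remains to bound the additive term for $\cbi$. Let $E=e_s+e_t$. By
Lemma~\ref{lem:lengths} and~\eqref{eq:gap}, we have
$(2+E)\,m^\alpha\in\Oh(K^2m^{1-\eps})$. The claimed bound now follows
from $d=p_s+e_t+T_2\le p_s+E$. Further, $p_s\le\min\{d,m^\alpha\}$. So
each of the first two extra conditions gives
$p_sm^\alpha\le m^{(1+\alpha)/2}\le m^{1-\eps}$. The third gives
$d-p_t=e_s+S_2\le E$, and hence $d-\min\{p_s,p_t\}\le E$. \qed
\end{proof}

For the balanced strategy, the additive term cannot be dropped in
general; see Remark~\ref{rem:additive} in the appendix.

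We now return to the setting of~\cite{BW}. Let $\mathcal I_m(\rho)$ be
the class of instances with $m$ edges in which, for $K=1$, both endpoints
are tame and $\rho_{s,t}\le\rho$.

\begin{lemma}\label{lem:hard}
Let $B>b$, let $m$ be sufficiently large, and let $0\le\rho\le\rho^*$.
Then $\mathcal I_m(\rho)$ contains a family of trees of bounded degree on
which every alternation strategy has cost $\Omega(m^{1-\eps(\rho)})$ and
on which finding an $s$--$t$ path takes $\Omega(m^{1-\eps(\rho)})$
queries.
\end{lemma}
\begin{proof}
We apply Theorem~\ref{thm:lower} with the same lengths at both endpoints:
\[
  \hat p=\lfloor\alpha L-C\rfloor,\qquad
  \hat e=\hat p+\lfloor(z+\eps)L\rfloor,\qquad
  d=\hat p+\lfloor(1+\rho)\hat e\rfloor.
\]
Clearly $\hat e\le d$, and $\hat e\le L-C$ by~\eqref{eq:gap}. We have
$R(\hat p,\hat e;1-\eps)=\hat p+zL$. By~\eqref{eq:identity}, the number
$\rho\hat e$ lies between $(z-\eps)L-C-2$ and $(z-\eps)L$. Consequently,
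\[
  2(\hat p+zL)-C-4\le d\le2(\hat p+zL).
\]
As $R$ has slope at least $L/\beta$, the solution of
$2R(\hat p,\hat e;x)=d$ satisfies
\[
  1-\eps-\beta(C+4)/(2L)\le x\le1-\eps.
\]
So $m^x\in\Theta(m^{1-\eps})$, and $x\in(\alpha,1]$ for large $m$
by~\eqref{eq:gap}. The resulting trees have bounded degree because
$m^\alpha b^{-\hat p}\le b^{C+1}$. Finally, in each of them
$\mu=\min\{S_1,T_1\}\ge\hat e$, and therefore
\[
  \max\{S_2,T_2\}\le d-\hat p-\mu\le(1+\rho)\hat e-\mu\le\rho\mu.
\]
Hence they belong to $\mathcal I_m(\rho)$. \qed
\end{proof}

Combining the two bounds gives our main result.

\begin{theorem}\label{thm:main}
Fix $0<\alpha<1$ and $1<b<B$. For all sufficiently large $m$ and all
$\rho\ge0$, each of the following quantities is in
$\Theta(m^{1-\eps(\rho)})$, with constants independent of $\rho$:
\begin{enumerate}
\item[(i)] the maximum of $\cbi(s,t)$ over $\mathcal I_m(\rho)$;
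\item[(ii)] the randomized query complexity of finding a shortest
$s$--$t$ path on $\mathcal I_m(\rho)$;
\item[(iii)] the randomized query complexity of finding any $s$--$t$ path
on $\mathcal I_m(\rho)$.
\end{enumerate}
The lower bounds already hold for trees of bounded degree.
\end{theorem}
\begin{proof}
Let $\rho\le\rho^*$. Every instance in $\mathcal I_m(\rho)$ satisfies
$T_2\le\rho S_1$ and $S_2\le T_1$. So Theorem~\ref{thm:onesided} with
$K=1$ gives all three upper bounds, and Lemma~\ref{lem:hard} gives the
lower bounds. For $\rho>\rho^*$, the upper bound $\Oh(m)$ is trivial, and
the lower bounds follow from
$\mathcal I_m(\rho^*)\subseteq\mathcal I_m(\rho)$. \qed
\end{proof}

Since the constants are uniform and $\eps(\rho)\in\Theta(\rho^*-\rho)$
below the threshold, we also obtain the width of the transition.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $\rho=\rho(m)\ge0$. The
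worst-case cost on $\mathcal I_m(\rho)$ is in $o(m)$ if and only if
$(\rho^*-\rho)\log m\to\infty$.
\end{corollary}

\section{Discussion}

The following example shows that Theorem~\ref{thm:onesided} covers
instances that the criteria of~\cite{BW} miss for the same parameters.
Take $\alpha=1/2$, $b=2$, $B=4$, and $K=1$, so that $\rho^*=1/3$. Join
$s$ and $t$ by a path of length $8j$. Make $s$ the root of a complete
ternary tree of depth $3j$, and $t$ the root of one of depth $5j$. Both
endpoints are tame, with $e_s=3j$, $e_t=5j$, and $p_s,p_t=5j/2+\Oh(1)$.
There is no expansion overlap, the relevant distance is $3j+\Oh(1)$, and
$\rho_{s,t}$ tends to $5/6$. Thus none of Theorems~1--3 of~\cite{BW}
gives a sublinear bound for these $\alpha$ and $b$. On the other hand,
$T_2/S_1=1/6+\Oh(1/j)$, and Theorem~\ref{thm:onesided} gives
$\Oh(m^{35/38})$.

Our lower bounds in terms of rates require $B>b$, and
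formula~\eqref{eq:eps} is claimed only for $\rho\ge0$. Instances with a
negative ratio belong to $\mathcal I_m(0)$, and~\eqref{eq:closed} can
give a better bound for them. We have not run experiments. It would be
interesting to measure how many more vertex pairs in real-world networks
are covered by the one-sided condition and a small tolerance $K$.

\appendix
\section{Appendix}

\subsection{Omitted proofs}\label{sec:omitted}

\begin{proof}[of Theorem~\ref{thm:lower}]
Let $\eta=\theta/(12B)$ and $\delta=\theta^2/4$, and choose $C$ such that
\[
  \eta b^C\ge\max\{1/\delta,\;1/(B-b)\}.
\]
Write $\hat R_v(y)=R(\hat p_v,\hat e_v;y)$. Since $\hat R_v(1)\le L$, we
have $d\le2L$. Most objects below are defined once for each endpoint $v$,
and we omit the index $v$ where only one endpoint is involved.

\medskip\noindent\emph{Step 1: the growth profile.}
For real $i\ge0$, let
\[
  g(i)=\eta\,\min\Bigl\{m^\alpha\max\{b^{i-\hat p},B^{i-\hat p}\},\;
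  m\,b^{i-\hat e}\Bigr\}.
\]
Minima and maxima preserve bounds on the growth rate, so
\begin{equation}\label{eq:g}
  b^u\le g(i+u)/g(i)\le B^u\qquad\text{for all }u\ge0.
\end{equation}
The hypotheses give $g(0)\ge\eta b^C$, and clearly
$g(\hat p)\le\eta m^\alpha$. For $y\in[\alpha,1]$ and
$i=\hat R(y)\ge\hat p$, both terms of the minimum are at least $m^y$ and
one of them equals $m^y$. Hence
\begin{equation}\label{eq:greach}
  g(\hat R(y))=\eta m^y.
\end{equation}
Let $q=\lceil\hat R(1)\rceil$. Then $q\ge\max\{\hat p,\hat e\}$ and
$\eta m\le g(q)\le\eta Bm$.

\medskip\noindent\emph{Step 2: integer layer sizes.}
Let $a_0=\lceil g(0)\rceil$. For $0\le i<q$, the interval $[ba_i,Ba_i]$
contains $a_i\,g(i+1)/g(i)$. Its length is at least $(B-b)a_0\ge1$, so it
also contains the floor or the ceiling of this number. Let $a_{i+1}$ be
such an integer. Then $|a_{i+1}/g(i+1)-a_i/g(i)|\le1/g(i+1)$, and for
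$0\le i\le q$ we get
\begin{equation}\label{eq:round}
  \Bigl|\frac{a_i}{g(i)}-1\Bigr|\le\sum_{j=0}^i\frac1{g(j)}
  \le\frac1{\theta g(0)}\le\frac\delta\theta\le\frac12.
\end{equation}
For $i>q$, let $a_i=\lceil m/L^2\rceil$. For large $m$ this value lies
between $ba_0$ and $a_q$. Thus $a_{i+1}\le Ba_i$ for all $i\ge0$, and
$a_i\ge ba_0$ for all $i\ge1$. Define
\[
  n_i=a_i-(-1)^ia_0\qquad\text{for }i\in[d].
\]
These are integers with $\theta a_i\le n_i\le2a_i$.

Consider any tree with $d(s,t)=d$ in which $|\ell(v,i)|=n_i$ for all
$i\in[d]$. In such a tree $f_v(1)=n_1$, and $f_v(i)=n_{i-1}+n_i$ for
$2\le i\le d$. In both cases,
\[
  f_v(i)=a_{i-1}+a_i.
\]
So the ratio of consecutive costs is at most $B$ throughout, and it is at
least $b$ within the first $\min\{q,d\}\ge\hat e$ steps.
By~\eqref{eq:g} and~\eqref{eq:round}, the first $\hat p$ steps cost at
most $3g(\hat p)/\theta\le m^\alpha$. Also,
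$\deg(v)=a_0+a_1\in\Oh(m^\alpha b^{-\hat p})$. Hence such a tree
satisfies all claims about $v$ in~(i). It remains to realize these layer
sizes at both endpoints by trees that are hard to search.

\medskip\noindent\emph{Step 3: the cores.}
Let $k_s=\lfloor\hat R_s(x)\rfloor$ and
$k_t=\lceil\hat R_t(x)\rceil-1$. Then $k_s+k_t+1=d$ and
$\hat R_v(x)-1\le k_v\le\hat R_v(x)$. As $x>\alpha$, we have
$\hat R_v(x)>\hat p_v\ge1$, and so $1\le k_v\le q_v$.

Let $h_0=1$. For $i\in[k]$, let $h_i$ be the largest power of two that is
at most $\delta g(i)$; it exists since $\delta g(0)\ge1$. The \emph{core}
$H_v$ is the tree of depth $k$ rooted at $v$ in which every vertex on
level $i<k$ has $h_{i+1}/h_i$ children. This number is a positive
integer, and it is at most $2B$ for $i\ge1$. By~\eqref{eq:g}
and~\eqref{eq:greach}, the numbers of vertices and leaves satisfy
\begin{equation}\label{eq:core}
  |V(H_v)|\le\frac{\delta g(k)}\theta\le\frac{\theta\eta m^x}4
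  \qquad\text{and}\qquad
  h_k\ge\frac{\delta\eta m^x}{2B}.
\end{equation}
Here a leaf means a vertex on level $k$. Join a leaf $u_s$ of $H_s$ to a
leaf $u_t$ of $H_t$ by an edge, the \emph{bridge}. In the resulting tree
$H$, the distance between $s$ and $t$ is $d$. Let $w_i$ be the number of
vertices of $H$ at distance $i$ from $v$. The root-preserving
automorphisms of a core act transitively on its leaves, so $w_i$ does not
depend on the choice of the bridge.

\medskip\noindent\emph{Step 4: the cores fit into the layers.}
We claim that $w_i\le n_i/2$ for all $i\in[d]$. We give the proof for
$v=s$; the proof for $t$ is the same. For $i\le q_s$ we have
$n_i\ge\theta g_s(i)/2$, so it suffices to show
$w_i\le\theta g_s(i)/4$. If $i\le k_s$, this follows from
$w_i=h_i\le\delta g_s(i)$. If $k_s<i\le q_s$, then all counted vertices
lie in $H_t$. Moreover, $i\ge\hat R_s(x)$ gives $g_s(i)\ge\eta m^x$, so
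the bound follows from~\eqref{eq:core}.

Now let $q_s<i\le d$. The counted vertices lie in $H_t$, at distance
$i-k_s-1\le k_t$ from $u_t$. Suppose such a vertex is on level $j'$ and
its lowest common ancestor with $u_t$ is on level $j$. Its distance from
$u_t$ is $(k_t-j)+(j'-j)$. Thus $j'$ is determined by $i$ and $j$, and
$j'\le2j$. For $j=0$, the vertex can only be $t$. For $j\ge1$, the
ancestor of $u_t$ on level $j$ has at most $2g_t(j')/g_t(j)$ descendants
on level $j'$. Using~\eqref{eq:g}, $g_t(j')\le m$, and $g_t(j)\ge b^j$,
we get
\[
  \frac{g_t(j')}{g_t(j)}\le\min\{B^j,mb^{-j}\}
  \le(B^j)^{\frac1{1+\beta}}(mb^{-j})^{\frac\beta{1+\beta}}
  =m^{\frac\beta{1+\beta}}.
\]
Summing over $j$ gives $w_i\le1+2Lm^{\beta/(1+\beta)}$. For large $m$,
this is at most $\theta m/(2L^2)\le n_i/2$, which proves the claim.

\medskip\noindent\emph{Step 5: filling the layers.}
At each endpoint $v$, attach a new tree $P_v$ of depth $d$, rooted at
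$v$, with $n_i-w_i\ge n_i/2>0$ vertices on level $i\in[d]$. Distribute
the vertices of each level as evenly as possible among the parents on the
previous level. Since $2n_{i+1}/n_i\le4B/\theta$, every non-root vertex
has at most $\lceil4B/\theta\rceil$ children. The new vertices of $P_t$
have distance more than $d$ from $s$, and vice versa. So the layers
$1,\dots,d$ around both endpoints now have exactly the sizes prescribed
in Step~2.

Every vertex lies in one of these layers, and for each endpoint
\[
  \sum_{i=1}^dn_i\le\frac{3g(q)}\theta+2d\Bigl\lceil\frac m{L^2}\Bigr\rceil
  \le\frac m4+\Oh\Bigl(\frac mL\Bigr).
\]
For large $m$ the tree therefore has at most $m$ edges. We bring this
number to exactly $m$ by attaching a path to a vertex on level $d$ of
$P_s$, which changes none of the layers above. This establishes~(i).

\medskip\noindent\emph{Step 6: the lower bounds.}
Let $N$ be the smaller of the two numbers of core leaves.
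By~\eqref{eq:core}, $N\in\Omega(m^x)$. Fix $N$ vertex-disjoint candidates
for the bridge. Let $G_0$ be the forest constructed above without any
bridge. For $j\in[N]$, let $G_j$ be $G_0$ together with the $j$-th
candidate, placed last in the adjacency lists of its two ends. Our family
is $G_1,\dots,G_N$.

Since $d=k_s+k_t+1$, every bidirectional BFS performs step $k_v+1$ from
some endpoint $v$. This step explores all leaves of $H_v$ and costs at
least $N$, which proves~(ii).

For~(iii), consider an algorithm that makes at most $Q$ queries on each
$G_j$. By averaging, we can fix its coins such that it succeeds for at
least $2N/3$ indices $j$. Run it on $G_0$ for at most $Q$ queries. For
each degree, neighbor, or adjacency query, there is at most one $j$ for
which the answer in $G_j$ differs from that in $G_0$. So for all but at
most $Q$ indices $j$, the run on $G_j$ equals the run on $G_0$ and has
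the same output. An $s$--$t$ path in $G_j$ uses the $j$-th candidate,
which is not an edge of any other tree of the family. The common output
is therefore correct for at most one index. Hence $Q+1\ge2N/3$. \qed
\end{proof}

The last example adapts the idea of~\cite[Remark~1]{BW}, in which one
expensive step blocks a search direction.

\begin{remark}\label{rem:additive}
For a suitable constant $K$ and all large $m$, there are instances with
$m$ edges in which $s$ is tame, $T_2<0$, and
$\cbi(s,t)\in\Omega(m^{\min\{1,2\alpha\}})$.
\end{remark}
\begin{proof}
Join $s$ and $t$ by a path of length $d=\lfloor m^\alpha/4\rfloor$.
Attach to $s$ a tree with $\lceil b^i\rceil$ vertices on level $i\in[h]$,
where $h\in\Oh(\log m)$ is maximal such that this tree has at most
$m^\alpha/4$ edges. All $d$ forward steps together cost at most
$m^\alpha$, so $p_s=d$ and $T_2=-e_t<0$. We have $f_s(i)\in\Theta(b^i)$
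for $i\le h+1$ and $f_s(i)=2$ for $h+1<i\le d$. Thus $s$ is tame for a
constant $K$, and $f_s(h)\in\Theta(m^\alpha)$.

Attach to $t$ exactly $r=\lfloor\min\{f_s(h)/3,m^{1-\alpha}\}\rfloor$
paths of length at least $d$, such that there are $m$ edges in total.
This is possible since $rd\le m/4$. Every backward step costs at least
$r$ and at most $2r+2<f_s(h)$. So the balanced search never performs the
$h$-th forward step, and it pays at least
$(d-h)r\in\Omega(m^{\min\{1,2\alpha\}})$. \qed
\end{proof}

\end{document}
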